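# THE CONFIDENCE LEVEL OF INFLATED CREDIBLE BALLS FOR NUGGET PRIORS IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

We consider fixed-design regression with normal errors of known variance. White noise with an exponential prior on its variance, a "nugget," is added to an arbitrary prior on the mean vector. For $L>\sqrt2$, balls of posterior probability $1-\gamma$, inflated by $L$, are then simultaneous confidence regions over the whole of $R^n$. As $n\to\infty$ and then $\gamma\to0$, their worst-case noncoverage is $\gamma^{\kappa(L)+o(1)}$, where $\kappa(L)=(L^2-2)/(2L^2-2)$. For the ball around the posterior mean, every $L>1$ gives a positive exponent and $L=1$ does not. The coverage bounds also hold for all superharmonic priors. Under standard prior mass and contraction conditions, the nugget adds only order $n^{-1/4}$ to the rate of the normalized radius.

**1. Introduction.** Bayesian credible regions are routinely reported as error bounds for nonparametric regression, although their frequentist coverage can be zero. Coverage theorems have mostly been proved for particular families of priors, after some regression functions have been excluded. We ask whether one simple property of the prior can guarantee coverage for every regression function.

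Suppose that

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the errors are independent and normal with known variance, which we scale to 1. Put $\mu=(f(x_1),\dots,f(x_n))'$ and let $\|\cdot\|$ be the Euclidean norm. A confidence region is *honest* if its coverage is guaranteed uniformly over $\mu\in R^n$. Li (1989) showed that the radius of an honest ball, in the norm $n^{-1/2}\|\cdot\|$, cannot be of smaller order than $n^{-1/4}$ at any $\mu$. The reason is that white noise of variance $o(n^{-1/2})$ can be added to $\mu$ without being detected.

Our results give a Bayesian converse. A prior that allows for this one perturbation needs no other property in order to yield honest regions. By a prior we mean a nonzero Borel measure $\pi$ on $R^n$, possibly infinite, whose posterior

$$\Pi_y(d\theta)\propto e^{-\|y-\theta\|^2/2}\pi(d\theta)$$

is defined for every $y$. For $K\ge1$, call $\pi$ *$K$-stable* if

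$$\pi*N(0,n^{-1/2}I)\le K\pi.\tag{1.2}$$

Every prior with a superharmonic density is 1-stable. Moreover, any probability measure $\pi_0$ can be made stable. Its *nugget prior* is the law of

$$\theta=b+t^{1/2}w,\qquad b\sim\pi_0,\quad t\sim\mathrm{Exp}(1),\quad w\sim N(0,I),\tag{1.3}$$

with $b,t,w$ independent. Shifting $t$ by $n^{-1/2}$ shows that (1.2) holds with $K=e$. The base prior $\pi_0$ may come from splines, Gaussian processes, trees or neural networks. Using (1.3) amounts to fitting the base model with unknown error variance $1+t$ and attributing the excess variance to $f$.

In Section 2 we determine how posterior probability converts into confidence for stable priors. The worst-case conversion is a power law, and we find its exact exponent. For instance, doubling the balls of posterior probability $1-\gamma$ gives asymptotic worst-case noncoverage $\gamma^{1/3+o(1)}$. In Section 3 we show that any inflation factor above 1 suffices for the ball around the posterior mean, again with a change of level. We also show that, under standard conditions on $\pi_0$, the nugget preserves its contraction rate down to Li's bound. The constants do not depend on $n$, but we have not made them numerically useful.

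We now describe the closest earlier work. Wahba (1983) proposed Bayesian intervals for spline smoothing, and Cox (1993) and Freedman (1999) exhibited failures of credible regions. Szabó, van der Vaart and van Zanten (2015a) and Sniekers and van der Vaart (2015) proved coverage for adaptive Gaussian priors, with a large inflation factor and a "polished tail" condition on $f$. Rousseau and Szabó (2020) treated sieve priors in general models under a similar condition, with inflation of order $(\log n)^{1/2}$. The preprint *Adaptive deep credible sets* (2026) builds a Gaussian perturbation into a neural network prior, also under a condition on $f$.

Honest adaptive balls that need no such condition were constructed by Baraud (2004), Cai and Low (2006) and Robins and van der Vaart (2006). Szabó, van der Vaart and van Zanten (2015b) and Belitser and Nurushev (2020) obtained them by modifying empirical Bayes procedures. The regions studied here are inflated credible balls of an ordinary posterior. For superharmonic priors, the risk identity of Stein (1981) implies that the risk of the posterior mean is at most the expected total posterior variance. That comparison of expectations does not give coverage.

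**2. Coverage of credible balls.** Call a closed ball $B(a,r)$ *$\gamma$-credible* if $\Pi_y(B(a,r))\ge1-\gamma$. Define

$$\kappa(L)=\frac{L^2-2}{2(L^2-1)}.$$

The main theorem holds simultaneously for all centers, so the center may be any estimate of $\mu$.

THEOREM 2.1. *Let $K\ge1$, $L>\sqrt2$ and $0<\kappa<\kappa(L)$. There are $c,C>0$, depending only on $K,L,\kappa$, such that for all $n$, all $K$-stable priors, all $\mu\in R^n$ and all $\gamma\in(0,1)$,*

$$P_\mu\{\text{some $\gamma$-credible ball } B(a,r)\text{ has }\|a-\mu\|>Lr\}\le C(\gamma^\kappa+e^{-cn}).\tag{2.1}$$

Let $\alpha_n(\gamma,L)$ be the supremum of the left side of (2.1) over $\mu$ and over all nugget priors.

THEOREM 2.2. *If $L>\sqrt2$ and $\kappa>\kappa(L)$, there is $c>0$ such that $\liminf_n\alpha_n(\gamma,L)\ge c\gamma^\kappa$ for all $\gamma$. If $1\le L\le\sqrt2$, then $\liminf_n\alpha_n(\gamma,L)\ge1/(2e)$ for all $\gamma$.*

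The proof of Theorem 2.2 is in the Appendix. Together the theorems give, for $L>\sqrt2$,

$$\limsup_{n\to\infty}\alpha_n(\gamma,L)=\gamma^{\kappa(L)+o(1)}\qquad\text{as }\gamma\to0.$$

REMARK 2.1. Since $\kappa(L)<1/2$, no fixed inflation makes the credible and confidence levels agree for all nugget priors and all $\gamma$. In the least favorable examples the base prior has exponentially many wrong atoms, and by chance one of them fits the data much better than the others. This is the frozen phase of the random energy model of Derrida (1981).

We turn to the proof of Theorem 2.1. Condition (1.2) is translation invariant, so take $\mu=0$. Put

$$\ell=\log(1/\gamma),\quad \Delta=(n\ell)^{1/2},\quad \xi=\|y\|^2-n,\quad U(\theta)=\|y-\theta\|^2-n.$$

Then

$$\|\theta\|^2-2\langle y,\theta\rangle=U(\theta)-\xi.\tag{2.2}$$

We may assume $\ell_0\le\ell\le c_0n$, where $\ell_0$ is large and $c_0$ is small, and both are chosen last. Smaller $\ell$ are covered by enlarging $C$, and larger $\ell$ by monotonicity in $\gamma$. We write $\nu(g)$ for $\int g\,d\nu$. There are four steps.

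1. Use stability to control the residual $U$ and to bound from below the scale of a ball that misses the truth.
2. Trim this ball to a set that also records the residual.
3. Draw $\theta$ from the posterior and move $y$ in the direction $-\theta$. The moved observation is much more probable.
4. Show that not too many pairs $(y,\theta)$ are moved to the same point.

Steps 3 and 4 are inspired by stochastic stability [Aizenman and Contucci (1998)] and by the positivity principle for overlaps [Talagrand (2003)], but use no result from spin glass theory.

2.1. *Step* 1. Let $j$ be a positive integer, $t=jn^{-1/2}$ and $\tau=t/(1+t)$. Iterating (1.2) gives $\pi*N(0,tI)\le K^j\pi$. The ratio of the $N(\theta,(1+t)I)$ and $N(\theta,I)$ densities at $y$ is at least $\exp\{\tau U(\theta)/2-j^2/4\}$, because $\log(1+t)-\tau\le t^2/2$. The normal conjugate formula therefore gives, for every Borel set $E$ and standard normal $w$,

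$$\Pi_y(E)\ge K^{-j}e^{-j^2/4}\int e^{\tau U(\theta)/2}\,P\{\theta+\tau(y-\theta)+\tau^{1/2}w\in E\}\,\Pi_y(d\theta).\tag{2.3}$$

Take $E=R^n$ and $j=\lceil4\lambda n^{1/2}\rceil$, so that $\tau/2\ge\lambda$. By Jensen's inequality there is $C_0=C_0(K)\ge4$ with

$$\Pi_y(e^{\lambda U})\le\exp\{C_0(1+n\lambda^2)\},\qquad0\le\lambda\le1/8.\tag{2.4}$$

Consequently, for $0\le u\le n$,

$$\Pi_y(U>u)\le e^{C_0-u^2/(4C_0n)},\qquad \Pi_y(U\mid E)\le Cn^{1/2}\log\{e/\Pi_y(E)\}.\tag{2.5}$$

We also need a bound that does not use stability.

LEMMA 2.1. *Let $\nu$ be a nonzero finite measure on $\{\|\theta\|^2\le R\}$. Let $\nu_w$ be the probability measure proportional to $e^{\langle w,\theta\rangle}\nu(d\theta)$, and let $p_w$ be its mean. For $w\sim N(0,I)$ and $0<\epsilon\le1$,*

$$P\{\langle w,p_w\rangle>(1+\epsilon)R\}\le e^{-\epsilon^4R/72}.$$

PROOF. Let $F(w)=\log\nu(e^{\langle w,\theta\rangle})$. Gaussian integration by parts gives

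$$\frac d{du}EF(uw)=uE\operatorname{tr}\operatorname{Cov}(\nu_{uw})\le uR.$$

Hence $F((1+\epsilon)w)-F(w)$ has mean at most $(\epsilon+\epsilon^2/2)R$. This function is $3R^{1/2}$-Lipschitz, and by convexity it is at least $\epsilon\langle w,p_w\rangle$. Apply Gaussian concentration with deviation $\epsilon^2R/2$. □

Put $D_0=\Delta/64$. Let $G$ be the event that $-2\Delta\le\xi\le3\Delta$ and

$$\Pi_y(\langle y,\theta\rangle\mid\|\theta\|^2\le D)\le2D\qquad\text{for all }D=2^iD_0,\ i\ge0.\tag{2.6}$$

Each of the events $\xi\le-2(nu)^{1/2}$ and $\xi\ge2(nu)^{1/2}+2u$ has probability at most $e^{-u}$ [Laurent and Massart (2000)]. Together with Lemma 2.1, this gives $P(G^c)\le3\gamma$.

On $G$, the ball $B_0=\{\|\theta\|^2\le D_0\}$ is not $\gamma$-credible. Suppose it were, and use (2.3) with $E=B_0^c$ and $j=\lfloor\ell^{1/2}/4\rfloor$. Since $n\tau\ge4D_0$, Anderson's inequality shows that the probability in the integrand is at least $1/2$. Also $\Pi_y(U\mid B_0)\ge-3\Delta$ by (2.2) and (2.6). Jensen's inequality then gives $\gamma\ge\frac14K^{-j}e^{-\ell/64-3\ell/8}$, which is false for large $\ell$.

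Now let $y\in G$, and let $B(a,r)$ be $\gamma$-credible with $\|a\|>Lr$, where for the moment $L>1$ is arbitrary. This ball lies in $B(0,2\|a\|)$, so $4\|a\|^2>D_0$. Define its *scale* to be the number $D=2^iD_0$, $i\ge1$, with $D/2<4\|a\|^2\le D$. Then $D\ge\Delta/32$ and

$$\tfrac18(1-L^{-1})^2D\le\|\theta\|^2\le D\qquad\text{on }B(a,r).\tag{2.7}$$

The following bound will let us sum over scales. Let $S_D=\{c_1D\le\|\theta\|^2\le C_1D\}$ and $z_D\sim N(0,\sigma_D^2I)$, where $0\le1-\sigma_D^2\le C_1\ell/D$. Then, with $C$ depending on $c_1$ and $C_1$,

$$\sum_DE\,\Pi_{z_D}(S_D)\le C\ell^{1/2}.\tag{2.8}$$

Indeed, $\sum_D\Pi_y(S_D)$ is bounded because the sets $S_D$ have bounded overlap. By Pinsker's inequality, the total variation distance between the laws of $z_D$ and $y$ is at most $C_1n^{1/2}\ell/D$. These distances sum to at most $64C_1\ell^{1/2}$.

2.2. *Step* 2. Let $L>\sqrt2$ and $\kappa_0=\kappa(L)$, and fix $0<\epsilon\le1/300$. In the rest of this section, constants in $O(\cdot)$ depend only on $K$ and $L$, while $C,M,\ell_0,c_0$ may also depend on $\epsilon$.

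A ball as in (2.1) can be enlarged to another such ball with rational center and radius. For each $y\in G$ in the event (2.1) we may thus choose one measurably. Denote it by $B(a,r)$, let $D$ be its scale, and put

$$T_y=\{\theta\in B(a,r):\ \|\theta-a\|^2+U(\theta)-\xi\le r^2+\epsilon D\}.$$

Let $M$ be a large constant. If $D>M\Delta$, put $\zeta=0$. Otherwise let $\zeta$ be the smallest nonnegative multiple of $\epsilon$ with $\xi\ge-\zeta\Delta$. We discard the event $\zeta>3/2$, which has probability at most $\gamma^{1/2}$. Put $\ell'=(1-\zeta^2/4)\ell$. We claim that

$$\Pi_y(T_y^c)\le e^{-\ell'+2\epsilon\ell}.\tag{2.9}$$

If $D>M\Delta$, then $U>(\epsilon M-2)\Delta$ on $B(a,r)\setminus T_y$, and (2.9) follows from (2.5).

Suppose $D\le M\Delta$. By (2.5), $\Pi_y(U>n)\le\gamma$. For $\theta\in B(a,r)\setminus T_y$ with $U(\theta)\le n$, put $d=r^2-\|\theta-a\|^2$. Let $j=j(\theta)$ be the least integer with $jn^{1/2}\ge d+\epsilon D/2$. Then $jn^{1/2}\le d+\epsilon D\le D$, so

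$$j\le M\ell^{1/2},\qquad U(\theta)\ge jn^{1/2}-\zeta\Delta.$$

With probability at least $1/6$, we have both $\|w\|^2\ge n$ and $\langle w,\theta-a+\tau(y-\theta)\rangle\ge0$. On that event,

$$\|\theta+\tau(y-\theta)+\tau^{1/2}w-a\|^2-\|\theta-a\|^2\ge\tau\{n-2r(2n)^{1/2}\}\ge(1-\epsilon/4)jn^{1/2}>d,$$

because $t$ and $r^2/n$ are at most $Mc_0^{1/2}$. So the perturbed point lies outside $B(a,r)$. Moreover,

$$\frac{\tau U(\theta)}2-\frac{j^2}4\ge\frac{j^2}4-\frac{j\zeta\ell^{1/2}}2-\frac{tj^2}2\ge-\frac{\zeta^2\ell}4-\epsilon\ell.$$

Thus (2.3) with $E=B(a,r)^c$ shows that the points with a given value of $j$ have posterior mass at most $6K^je^{-\ell'+\epsilon\ell}$. Summing over $j\le M\ell^{1/2}$ proves (2.9).

The exponent $\kappa_0$ comes from the geometry of $T_y$. Put $v_y(\theta)=\|\theta\|^2-\langle y,\theta\rangle$. By (2.2), on $T_y$ we have

$$2v_y(\theta)\le2\langle\theta,a\rangle-(1-L^{-2})\|a\|^2+\epsilon D.$$

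Let $\nu$ be a probability measure on $T_y$ with mean $p$. Integrate this inequality and maximize over $a$, noting that $1-\kappa_0=1/\{2(1-L^{-2})\}$. Together with (2.7), this gives

$$\nu(v_y)\le(1-\kappa_0)\|p\|^2+\epsilon D/2,\qquad\|p\|^2\ge D/100.\tag{2.10}$$

In particular $v_y/(1-\kappa_0)\le2D$ on $T_y$.

2.3. *Step* 3. Let $Q(dy,d\theta)=P(dy)\Pi_y(d\theta)$. Fix $D$, $\zeta$ and a number $q=D/100+i\epsilon D\le2D$, where $i\ge0$ is an integer. Let $A$ be the set of pairs $(y,\theta)$ such that $y$ is as in Step 2 with these values of $D$ and $\zeta$, $\theta\in T_y$, and

$$q\le\max\{v_y(\theta)/(1-\kappa_0),\,D/100\}<q+\epsilon D.$$

Since $\Pi_y(T_y)\ge1/2$, it suffices to bound the sum of $Q(A)$ over $D,\zeta,q$.

Put $s=\ell'/q$ and $\delta=\epsilon s$. Then $sD\le100\ell$, $ns^2=O(\ell)$, $s\Delta=O(\ell)$ and $s\le\epsilon/4$. For fixed $\theta$, change variables from $y$ to

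$$z=(1-\delta)(y-s\theta).$$

Let $P_\delta=N(0,(1-\delta)^2I)$ and $g(\theta')=e^{\langle z-y,\theta'\rangle}$. Then

$$P(dy)=e^{-s\langle y,\theta\rangle+s^2\|\theta\|^2/2}P_\delta(dz),\qquad\Pi_y(d\theta)=\frac{\Pi_y(g)}{g(\theta)}\Pi_z(d\theta).$$

On $A$,

$$-s\langle y,\theta\rangle+\tfrac12s^2\|\theta\|^2-\log g(\theta)\le(s-\delta)v_y(\theta)+\delta D+\tfrac12s^2D\le(1-\kappa_0)\ell'+O(\epsilon\ell).\tag{2.11}$$

To bound $\Pi_y(g)$, use (2.2) to write

$$\log g(\theta')=\tfrac\delta2\{U(\theta')-\xi\}-\left[\tfrac\delta2\|\theta'\|^2+(1-\delta)s\langle\theta,\theta'\rangle\right].$$

Let $H=H(z,\theta)$ be the set of $\theta'$ satisfying at least one of the following:

- (i) $\langle\theta,\theta'\rangle\ge q-3\epsilon D$;
- (ii) $\|\theta'\|^2\ge16D/\epsilon^2$;
- (iii) $\theta'\notin T_y$ and $\langle\theta,\theta'\rangle\ge-\epsilon D$.

The expression in square brackets is at least $\ell'-O(\epsilon\ell)$ under (i) or (ii), and at least $-O(\epsilon\ell)$ under (iii). It is at least $-sD/(2\epsilon)$ for all $\theta'$. Also $\delta|\xi|=O(\epsilon\ell)$. By Hölder's inequality and (2.4), for any $E$,

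$$\Pi_y(e^{\delta U/2}1_E)\le\Pi_y(e^{sU/2})^\epsilon\,\Pi_y(E)^{1-\epsilon}\le e^{O(\epsilon\ell)}\Pi_y(E)^{1-\epsilon}.$$

Using (2.9) for (iii), we obtain $\Pi_y(g1_H)\le e^{-\ell'+O(\epsilon\ell)}$ and $\Pi_y(g)\le e^{C\ell}$.

Put $h(z,\theta)=\Pi_z(H)=\Pi_y(g1_H)/\Pi_y(g)$. For given $z$, let $y(\theta)=z/(1-\delta)+s\theta$ and $A_z=\{\theta:(y(\theta),\theta)\in A\}$. The last two bounds and (2.11) give

$$Q(A)\le e^{-\kappa_0\ell'+O(\epsilon\ell)}\iint_{A_z}\min\{1/h(z,\theta),e^{C\ell}\}\,\Pi_z(d\theta)\,P_\delta(dz).\tag{2.12}$$

2.4. *Step* 4. Fix $z$ and $u>0$, and put $F=\{\theta\in A_z:h(z,\theta)\le u\}$. We claim that

$$\Pi_z(F)\le4u/\epsilon^2.\tag{2.13}$$

First fix $\theta_0\in F$ and put $F_0=F\cap T_{y(\theta_0)}$. Suppose $\Pi_z(F_0)>0$, and let $p$ be the mean of $\Pi_z(\cdot\mid F_0)$. Then $\|p\|^2\ge q-2\epsilon D$. For $q=D/100$ this follows from the second part of (2.10). For larger $q$ it follows from the first part, since every $\theta\in F_0$ satisfies

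$$v_{y(\theta_0)}(\theta)\ge v_{y(\theta)}(\theta)-2sD\ge(1-\kappa_0)q-\epsilon D/2.$$

On the other hand, $\|p\|^2$ is the average of $\langle\theta,\theta'\rangle$ over $F_0\times F_0$. For each $\theta\in F_0$, condition (i) holds on a set of $\Pi_z$-mass at most $u$. Hence $\|p\|^2\le q-3\epsilon D+Du/\Pi_z(F_0)$. It follows that $\Pi_z(F_0)\le u/\epsilon$.

Next, for $\theta\in F$, any $\theta'\in F$ with $\langle\theta,\theta'\rangle\ge-\epsilon D$ lies in $H(z,\theta)$ or in $F\cap T_{y(\theta)}$. Such points therefore have mass at most $2u/\epsilon$. Thus

$$0\le\iint_{F\times F}\langle\theta,\theta'\rangle\,d\Pi_z\,d\Pi_z\le-\epsilon D\,\Pi_z(F)^2+2D(2u/\epsilon)\Pi_z(F),$$

which proves (2.13).

Integrating the tail bound (2.13) shows that the inner integral in (2.12) is at most $C\ell$. Now put $S_D=\{\epsilon^2D\le\|\theta\|^2\le16D/\epsilon^2\}$. This set contains $A_z$ and the complement of each $H(z,\theta)$. If $\Pi_z(S_D)\le1/2$, then $h\ge1/2$ and the inner integral is at most $2\Pi_z(S_D)$. In all cases, therefore, it is at most $C\ell\,\Pi_z(S_D)$.

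For each $D$ there are boundedly many values of $q$ and $\zeta$. By (2.8), the terms with $\zeta=0$ sum to at most $C\ell^{3/2}e^{-\kappa_0\ell+O(\epsilon\ell)}$.

There are boundedly many terms with $\zeta>0$, since these have $D\le M\Delta$. For such a term, $\theta\in A_z$ implies

$$\|z/(1-\delta)\|^2-n=\xi-2s\langle y,\theta\rangle+s^2\|\theta\|^2\le-(\zeta-\epsilon)\Delta+5sD\le-(\zeta-2\epsilon)\Delta.$$

This condition on $z$ has $P_\delta$-probability at most $e^{-\zeta^2\ell/4+O(\epsilon\ell)}$, and $\kappa_0\ell'+\zeta^2\ell/4\ge\kappa_0\ell$.

The probability in (2.1) is thus at most $3\gamma+\gamma^{1/2}+C\ell^{3/2}\gamma^{\kappa_0-O(\epsilon)}$. Choosing $\epsilon$ small proves Theorem 2.1. □

**3. Balls around the posterior mean.** Let $m=m(y)$ be the posterior mean, and let $r_\gamma$ be the smallest radius for which $B(m,r_\gamma)$ is $\gamma$-credible. For this ball the threshold $\sqrt2$ drops to 1. Both theorems of this section are proved in the Appendix.

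THEOREM 3.1. (a) *Let $K\ge1$, $L>1$ and $J\ge0$. There are $\kappa,c,C>0$, depending only on $K,L,J$, such that for all $n$, all $K$-stable priors, all $\mu\in R^n$ and all $\gamma\in(0,1)$,*

$$P_\mu\{\|m-\mu\|^2+Jn^{1/2}>L^2r_\gamma^2\}\le C(\gamma^\kappa+e^{-cn}).$$

(b) *Let $\alpha_n^*(\gamma,L)$ be the supremum of $P_\mu\{\|m-\mu\|>Lr_\gamma\}$ over $\mu$ and all nugget priors. Then $\liminf_n\alpha_n^*(\gamma,1)\ge1/(2e)$ for all $\gamma$. If $L>1$ and $\kappa>(1-L^{-2})/2$, there is $c>0$ such that $\liminf_n\alpha_n^*(\gamma,L)\ge c\gamma^\kappa$ for all $\gamma$.*

In particular, given $L>1$ and $\alpha\in(0,1)$, a single value of $\gamma$ makes $B(m,Lr_\gamma)$ asymptotically honest at level $1-\alpha$ for every nugget prior.

REMARK 3.1. We have not determined the best exponent for this particular center. For $L>\sqrt2$ it lies between $\kappa(L)$ and $(1-L^{-2})/2$, which differ by $O(L^{-4})$.

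It remains to show that the balls are small. Let $\Pi_y^0$ be the posterior of the base prior $\pi_0$. Both $\pi_0$ and $\mu$ may depend on $n$.

THEOREM 3.2. *Let $k=k_n$ satisfy $k/\log n\to\infty$ and $k/n\to0$. Suppose that, for a constant $J\ge1$,*

$$\pi_0\{\|b-\mu\|^2\le k\}\ge e^{-Jk},\qquad P_\mu\left[\Pi_y^0\{\|b-\mu\|^2>Jk\}\le e^{-k/J}\right]\to1.\tag{3.1}$$

*Then for the nugget prior of $\pi_0$ and each fixed $\gamma$,*

$$n^{-1/2}r_\gamma=O_p\{(k/n)^{1/2}+n^{-1/4}\}.$$

The first part of (3.1) is the usual prior mass condition. The second is contraction at rate $(k/n)^{1/2}$ with the exponential remainder that testing arguments provide. The construction does not use $k$, so a base prior that satisfies (3.1) adaptively gives an adaptive radius. By Li's theorem, the term $n^{-1/4}$ cannot be reduced.

REMARK 3.2. If honesty is required only over a smoothness class, the nugget can be confined to a subspace $V$ of dimension $d$. Applied in $V$, Theorem 3.1(a) gives coverage for all $\mu$ with $\operatorname{dist}(\mu,V)^2\le Jd^{1/2}$. In the white noise model, a Sobolev ball of order $\beta$ meets this requirement with $d\asymp n^{2/(4\beta+1)}$. The added rate is then $n^{-2\beta/(4\beta+1)}$. So if a base prior on $V$ satisfies (3.1) at the minimax rates, its inflated credible balls are honest and rate optimal for all orders in $[\beta,2\beta]$. Szabó, van der Vaart and van Zanten (2015b) showed that the usual hierarchical Gaussian prior fails on this range.

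## APPENDIX

We keep the conventions of Section 2 and the results of Step 1. The main tool for Theorem 3.1(a) is the following lemma.

LEMMA A.1. *Let $\nu$ be a probability measure on $\{\|\theta\|^2\le\Lambda\}$, let $0<\epsilon<1$, and define $\nu_w,p_w$ as in Lemma 2.1. Let $A$ be the set of $w$ such that*

$$\nu_w(\|\theta\|^2)\le2\langle w,p_w\rangle+\epsilon\Lambda,\tag{A.1}$$

$$\nu_w\{\|\theta-p_w\|^2>\|p_w\|^2-20\epsilon\Lambda\}\le e^{-16\Lambda}.\tag{A.2}$$

*Then $P(w\in A)\le Ce^{-c\Lambda}$, where $c,C>0$ depend only on $\epsilon$.*

PROOF. We may assume $4e^{-\Lambda}<\epsilon$. Let $F(w)=\log\nu(e^{\langle w,\theta\rangle})$, and let $A'$ be the part of $A$ where both $F(4w)$ and $F(-4w)$ are at most $9\Lambda$. Since $Ee^{F(4w)}\le e^{8\Lambda}$, we have $P(A\setminus A')\le2e^{-\Lambda}$. For $w,w'\in A'$, convexity and $F(0)=0$ give

$$\begin{aligned}\log\nu_w\{(d\nu_{w'}/d\nu_w)^2\}&=F(2w'-w)+F(w)-2F(w')\\&\le\tfrac12F(4w')+\tfrac12F(-2w)+F(w)+2F(-w')\le14\Lambda.\end{aligned}$$

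Assume $P(A')>0$. Let $\bar\nu=E(\nu_w\mid A')$ have mean $p$ and total variance $V$. By the Cauchy–Schwarz inequality, for $w\in A'$ the set in (A.2) has $\bar\nu$-mass at most $e^{-\Lambda}$. Hence

$$V+\|p-p_w\|^2=\bar\nu(\|\theta-p_w\|^2)\le\|p_w\|^2-19\epsilon\Lambda.$$

Averaging over $A'$, on which $p_w$ has mean $p$, yields

$$V\le\|p\|^2-19\epsilon\Lambda.\tag{A.3}$$

The point $p$ is not random. Apply Lemma 2.1, with origin $p$, to the restriction of $\nu$ to each shell $\{(j-1)\epsilon\Lambda\le\|\theta-p\|^2<j\epsilon\Lambda\}$, $1\le j\le1+4/\epsilon$. Outside an event $N$ of probability at most $Ce^{-c\Lambda}$, we then have both $\langle w,p\rangle\le\epsilon\Lambda$ and

$$\langle w,p_w-p\rangle\le(1+\epsilon)\{\nu_w(\|\theta-p\|^2)+\epsilon\Lambda\}\le\nu_w(\|\theta-p\|^2)+6\epsilon\Lambda.$$

By (A.1), $\nu_w(\|\theta\|^2)\le2\nu_w(\|\theta-p\|^2)+15\epsilon\Lambda$ on $A'\setminus N$. Averaging over $A'$ gives

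$$\|p\|^2+V\le2V+15\epsilon\Lambda+\Lambda P(N)/P(A').$$

Comparison with (A.3) shows that $P(A')\le P(N)/(4\epsilon)$. □

PROOF OF THEOREM 3.1(a). It suffices to treat $J=0$. Indeed, let $1<L'<L$. If $y\in G$ and $\|m\|\le L'r_\gamma$, then $(L'+1)^2r_\gamma^2>D_0$, because $B_0$ is not $\gamma$-credible. Hence $(L^2-L'^2)r_\gamma^2\ge Jn^{1/2}$ for large $\ell$.

Let $A_D$ be the event that $y\in G$, $\|m\|>Lr_\gamma$ and $B(m,r_\gamma)$ has scale $D$. Let $\tilde\Pi_y$ be $\Pi_y$ conditioned on $\|\theta\|^2\le D$, and let $\tilde m$ be its mean.

*First we replace $m$ by $\tilde m$.* For $N=4^i/\gamma$, $i\ge0$, let $E_{D,N}$ be the set of $y\in G$ with

$$\Pi_y(\|\theta\|^2\le D)\ge1/2,\qquad\Pi_y(\|\theta\|^2>ND)\ge1/N.$$

Let $F_0(y)$ and $F_1(y)$ be the logarithms of $\int e^{\langle y,\theta\rangle-\|\theta\|^2/2}\pi(d\theta)$ over these two sets of $\theta$. Both are convex, and $-\log N\le F_1-F_0\le0$ on $E_{D,N}$. On that set, (2.2), (2.5) and (2.6) give

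$$\langle y,\nabla F_1(y)\rangle\ge3ND/8,\qquad\langle y,\nabla F_0(y)\rangle\le2D.$$

If $y$ and $(1+u)y$ both lie in $E_{D,N}$ and $u>0$, convexity gives $uND/4\le\log N$. Each ray from the origin therefore meets $E_{D,N}$ within an interval of length $8n^{1/2}(\log N)/(ND)$. The variable $\|y\|$ is independent of the direction of $y$ and has density at most 1. Hence $\sum_{D,N}P(E_{D,N})\le C\gamma\ell$.

Remove all these events from $A_D$. On what remains,

$$\|m-\tilde m\|\le\gamma D^{1/2}+\gamma(D/\gamma)^{1/2}+\sum_N\frac{2(ND)^{1/2}}N\le6(\gamma D)^{1/2}.\tag{A.4}$$

*Next we split the noise.* Put $\epsilon=(1-L^{-2})/200$, and let $\eta>0$ be small in terms of $K$ and $L$. Remove from $A_D$ also the event $\xi<-\eta\Delta$, which has probability at most $\gamma^{\eta^2/4}$. Put $\Lambda=\eta\ell$ and $s=\Lambda/D$. Write $y=z+s^{1/2}w$, where $z\sim N(0,(1-s)I)$ and $w\sim N(0,I)$ are independent. Then $w^*=w-s^{1/2}y$ is $N(0,(1-s)I)$ and is independent of $y$.

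Fix $y\in A_D$, and let $S_D$ be the annulus in (2.7). The measure $\Pi_z$ is proportional to $g\,\Pi_y$, where

$$g(\theta)=\exp\{-s\langle y,\theta\rangle-s^{1/2}\langle w^*,\theta\rangle\}.$$

We have $E\{g(\theta)\mid y\}\le e^{s(U(\theta)-\xi)/2}$. By the Cauchy–Schwarz inequality and (2.4),

$$E\{\Pi_y(g1_{S_D^c})\mid y\}\le\gamma^{1/2}\exp\{s\Delta+C_0(1+ns^2)/2\}\le\gamma^{1/3}.$$

With conditional probability at least $1/2$, therefore, both $\Pi_y(g1_{S_D^c})\le4\gamma^{1/3}$ and $|\langle w^*,\tilde m\rangle|\le2D^{1/2}$. The second inequality, (2.6) and Jensen's inequality give $\Pi_y(g)\ge\frac12e^{-2\Lambda-2\Lambda^{1/2}}\ge\gamma^{1/6}$. So $P(A_D)\le2P(A_D^*)$, where

$$A_D^*=\{y\in A_D,\ |\langle w^*,\tilde m\rangle|\le2D^{1/2},\ \Pi_z(S_D)\ge1/2\}.$$

*Finally we condition on $z$.* Let $\nu$ be the law of $s^{1/2}\theta$ under $\tilde\Pi_z$. Then $\nu_w$ is its law under $\tilde\Pi_y$, and $p_w=s^{1/2}\tilde m$. On $A_D^*$,

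$$\nu_w(\|\theta\|^2)-2\langle w,p_w\rangle\le s\{\tilde\Pi_y(U)-\xi\}+4\Lambda^{1/2}\le s(Cn^{1/2}+\eta\Delta)+4\Lambda^{1/2}\le\epsilon\Lambda,$$

so (A.1) holds. Also $\|m\|^2-r_\gamma^2\ge25\epsilon D$ and $\tilde\Pi_y(B(m,r_\gamma)^c)\le\gamma\le e^{-16\Lambda}$. With (A.4), these imply (A.2). Lemma A.1 now gives

$$P(A_D)\le Ce^{-c\eta\ell}E\,\Pi_z(S_D).$$

Summing over $D$ by (2.8), and adding the removed events, completes the proof. □

The remaining proofs use some facts about the nugget prior. Put $S_b=\|y-b\|^2$. The posterior of $b$ is proportional to $\Psi(S_b)\pi_0(db)$, where

$$\Psi(S)=\int_0^\infty(1+t)^{-n/2}e^{-S/\{2(1+t)\}}e^{-t}\,dt.$$

Using $\log(1+t)\le t$ for the lower bound, and maximizing the likelihood over $t$ for the upper bound, we get for $n\ge2$

$$n^{-1}e^{-S/2}\le\Psi(S)\le\exp\{-S/2+(S-n)_+^2/(4n)\}.\tag{A.5}$$

Given $b,t,y$, we have $\theta=b+\tau(y-b)+\tau^{1/2}w$, with $\tau=t/(1+t)$ and $w$ standard normal. For $n\ge3$ and $u\ge0$,

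$$S_b\le n+u\quad\text{implies}\quad E\{(n\tau-u)_+\mid b,y\}\le Cn^{1/2}.\tag{A.6}$$

To see this, note that $\tau$ increases stochastically if we raise $S_b$ to $n+u$ and delete the factor $e^{-t}$, by monotone likelihood ratios. Then $X=(1-\tau)(n+u)$ is a $\chi^2_{n-2}$ variable conditioned on $X\le n+u$, an event of probability at least $1/2$. Since $n\tau-u\le n-X$, (A.6) follows.

PROOF OF THEOREM 3.2. Take $\mu=0$ and $u=M(k+n^{1/2})$. Let $\bar b$ be the mean of $\pi_0$ conditioned on $\|b\|^2\le k$. By Jensen's inequality,

$$\int e^{-S_b/2}\pi_0(db)\ge\exp\{-Jk-\|y\|^2/2-k/2+\langle y,\bar b\rangle\}\ge e^{-n/2-u/8},$$

where the last step holds with probability arbitrarily close to 1 if $M$ is large. On this event and the event in (3.1), the bounds (A.5) give

$$\Pi_y(S_b>n+u)\le ne^{-u/4},\qquad\Pi_y(S_b\le n+u,\ \|b\|^2>Jk)\le ne^{u^2/(4n)-k/J}.$$

Both are $o(1/n)$. By (2.5), $\Pi_y(\|\theta\|^2)=O_p(n)$, so these values of $b$ contribute $o_p(1)$ to $\Pi_y(\|\theta\|)$. For all other $b$, we have $\|b\|^2\le Jk$, and (A.6) gives

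$$E(\|\theta-b\|^2\mid b,y)\le(S_b+n)E(\tau\mid b,y)=O(u).$$

Hence $\Pi_y(\|\theta\|)=O_p(k^{1/2}+n^{1/4})$. Markov's inequality gives $r_\gamma\le2\Pi_y(\|\theta\|)/\gamma$. □

PROOF OF THEOREMS 2.2 AND 3.1(b). Fix $0<\rho<1/2$ and $0<\beta\le\gamma$. Put $D=n^{3/4}$ and $N=\lceil e^{\rho^2D/2}\rceil$. Let $\pi_0$ be uniform on $N$ points $b_i$, drawn independently and uniformly from the sphere $\|b\|^2=D$. Take $\mu=0$. It suffices to bound from below the noncoverage averaged over the $b_i$.

Condition on $y$ with $|\xi|\le n^{2/3}$, an event whose probability tends to 1. The variables $v_i=\langle y,b_i\rangle$ are independent with log-concave density

$$\varphi(v)\propto\{1-v^2/(D\|y\|^2)\}_+^{(n-3)/2}.$$

We have $\varphi(0)\asymp D^{-1/2}$ and $-(\log\varphi)'(v)=(1+o(1))v/D$ uniformly on $[0,D]$. So the upper $1/N$ quantile $v_*$ satisfies $v_*\sim\rho D$ and $N\varphi(v_*)\to\rho$. Moreover, $NP(v_1>v_*+u)\to e^{-\rho u}$ for each fixed $u$.

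The posterior weight of $b_i$ is proportional to $W(v_i)$, where $W(v)=\Psi(\|y\|^2+D-2v)$. The derivative of $\log W$ is $E(1-\tau\mid b,y)$. This is positive, and by (A.6) it is $1-o(1)$ uniformly for $v\ge0$. Hence, for large $n$,

$$\frac{N\,E\{W(v_1);v_1\le v_*\}}{W(v_*)}\le N\varphi(v_*)\int_0^\infty e^{-(1-\rho-o(1))u}\,du+\frac{NW(0)}{W(v_*)}=\frac\rho{1-\rho}+o(1)\le1.$$

Consider the event that exactly one $v_i$ exceeds $v_*$, that this $v_i$ lies in $[v_*+\log(5/\beta),\,v_*+D^{1/2}]$, and that the other weights sum to at most $2W(v_*)$. By independence and Markov's inequality, its probability is at least

$$\frac{(\beta/5)^\rho}{2e}-o(1).\tag{A.7}$$

On this event one point $b=b_i$ has posterior probability at least $1-\beta/2$, and $S_b=n+(1-2\rho+o(1))D$. Given this $b$, (A.6) shows that with posterior probability tending to 1,

$$\|\theta-b\|^2\le(1-2\rho+o(1))D,\qquad\langle\theta-b,b\rangle=o(D).\tag{A.8}$$

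By (A.8), there is a $\gamma$-credible ball with center $a=(2-2\rho)b$ and squared radius $r^2=\{(1-2\rho)(2-2\rho)+o(1)\}D$. The ratio $\|a\|^2/r^2$ tends to $(2-2\rho)/(1-2\rho)$. For $L>\sqrt2$, this exceeds $L^2$ exactly when $\rho>\kappa(L)$. For $L\le\sqrt2$, it exceeds $L^2$ for every $\rho>0$. Theorem 2.2 follows from (A.7) with $\beta=\gamma$, letting $\rho\to0$ in the second case.

For the posterior mean, note that every $j$ has $S_{b_j}\le n+3(nD)^{1/2}$. By (A.6), every conditional mean $E(\theta\mid b_j,y)$ has norm $O(D^{1/2})$, and that of the dominant point is $b+o(D^{1/2})$. Thus $\|m-b\|\le(C\beta+o(1))D^{1/2}$ for an absolute constant $C$. By (A.8),

$$\frac{\|m\|}{r_\gamma}\ge\frac{1-C\beta}{(1-2\rho)^{1/2}+C\beta}-o(1).$$

If $\rho>(1-L^{-2})/2$, this exceeds $L$ when $\beta=\min(\gamma,\beta_0)$ and $\beta_0=\beta_0(\rho,L)$ is small. For $L=1$ we may take $\beta_0=\rho/(3C)$, and then $(\beta/5)^\rho\to1$ as $\rho\to0$. Theorem 3.1(b) now follows from (A.7). □
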